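# On the Teaching Dimension of Integer Template Polytopes Beyond Octagons

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inductive synthesizer infers a program from examples, and the teaching dimension measures how many examples it takes to single out the intended one. Jha, Seshia and Zhu proposed that an octagon can be taught with a covering set of vertices and one example per face, and asked for a generalization to other polytopes. We show that, over the integers, no generalization of this kind is possible. Consider any finite language of linear forms that contains the variable bounds and is closed under negation and renaming of variables. If the language is octagonal, every concept in dimension $d$ that contains a lattice cube of radius one can be taught with $4d^2$ examples. For every other such language the teaching dimension is $2^{\Theta(d^2)}$. The lower bound holds for polytopes that have $O(d)$ facets and contain arbitrarily large cubes. We also find the leading constant in the exponent for two families. With two variables per inequality and integer coefficients bounded by a fixed $M\ge2$, the teaching dimension, taken over all concepts, is $M^{(1/2+o(1))d^2}$. With unit coefficients and at most $r\le d$ variables per inequality, it is $r^{(1/4+o(1))d^2}$ as $r\to\infty$.

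## 1 Problem Definition

In formal inductive synthesis, a learner receives examples from an oracle and searches a fixed concept class for a concept that fits them. If the dialogue must continue until only one concept fits, its worst-case length is at least the teaching dimension of Goldman and Kearns [5]. Jha and Seshia [9] brought this measure to the study of synthesis.

**Definition 1.1** *A teaching set for a concept $P$ in a class $\mathcal C$ is a set of labelled examples with which $P$, and no other member of $\mathcal C$, is consistent. Let $\mathrm{ts}(P)$ be the least size of such a set. The teaching dimension of $\mathcal C$ is the supremum of $\mathrm{ts}(P)$ over $P\in\mathcal C$.*

Boxes in $d$ dimensions have teaching dimension $2d+2$ [5]. Jha, Seshia and Zhu [10] considered octagons [12], which are defined by bounds on the forms $\pm x_i$ and $\pm x_i\pm x_j$. They state, with the proof omitted, that a smallest teaching set has size $|V_{moc}|+|F|$. Here $V_{moc}$ is a smallest set of vertices meeting every active hyperplane, and $F$ is the set of facets. As the next step they propose general polytopes.

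If the facet normals are unrestricted, the answer depends on the size of the domain: Zamaraeva [14] showed that polytopes in $\{0,\dots,n-1\}^d$ have teaching dimension $n^d$. Verification tools, however, usually fix the normals in advance [13]. Examples are logahedra [7], with two variables per inequality and powers of two as coefficients, and octahedra [3], with unit coefficients and any number of variables. When the coefficients and the number of variables per inequality are bounded, there are polynomially many normals, so $|V_{moc}|+|F|$ is polynomial in $d$.

We show that the true cost is $2^{\Theta(d^2)}$ as soon as two-sided bounds on one non-octagonal form, such as $x-2y$ or $x+y+z$, are allowed. We know of no earlier bounds on the teaching dimension of these classes.

## 2 Teaching Template Polytopes

Examples are points of $\mathbb Z^d$. Over $\mathbb R^d$ there are no finite teaching sets, since all bounds can be relaxed slightly without admitting a negative example.

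**Definition 2.1** *A template $A$ is a finite set of nonzero integer linear forms that includes $\pm x_1,\dots,\pm x_d$. Its concepts are the nonempty sets*
$$\{x\in\mathbb Z^d : a(x)\le c_a\text{ for all }a\in A\},\qquad c_a\in\mathbb R.$$
*For an integer $R\ge0$, a concept is $R$-fat if it contains a translate of $\{-R,\dots,R\}^d$. Let $TD_R(A)$ be the supremum of $\mathrm{ts}(P)$ over $R$-fat concepts, where $\mathrm{ts}$ refers to the class of all concepts of $A$. The teaching dimension is $TD(A)=TD_0(A)$.*

**Definition 2.2** *A pattern is a tuple $\alpha=(\alpha_1,\dots,\alpha_r)$ of nonzero integers with greatest common divisor $1$. A language $\Gamma$ is a finite set of patterns that contains $(1)$ and is closed under $\alpha\mapsto-\alpha$. The template $\Gamma_d$ consists of all forms $\alpha_1x_{i_1}+\dots+\alpha_rx_{i_r}$ with $\alpha\in\Gamma$ and distinct indices in $\{1,\dots,d\}$. The language is octagonal if all its patterns have length at most two and entries $\pm1$.*

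The main result is a dichotomy.

**Theorem 2.1** *Let $\Gamma$ be a language.*

*(a) If $\Gamma$ is octagonal, then $TD_R(\Gamma_d)\le4d^2$ for every $R\ge1$.*

*(b) Otherwise there are positive constants $\kappa_1,\kappa_2,d_0$, depending only on $\Gamma$, such that for all $d\ge d_0$ and $R\ge0$,*
$$2^{\kappa_1d^2}\le TD_R(\Gamma_d)\le2^{\kappa_2d^2}.$$
*The lower bound holds for a concept defined by $O(d)$ inequalities.*

Let $T_{d,M}$ consist of all nonzero forms with at most two variables and integer coefficients in $[-M,M]$. Let $U_{d,r}$ consist of all nonzero forms with at most $r$ variables and coefficients $\pm1$.

**Theorem 2.2** *(a) For all $d,M\ge2$,*
$$d^{-d}M^{d(d-1)/2}\le TD(T_{d,M})\le(Md)^{O(d)}M^{d(d-1)/2}.$$

*(b) For every $\varepsilon>0$ there is $r_0$ such that for all $d\ge r\ge r_0$ and $R\ge0$,*
$$r^{(1/4-\varepsilon)d^2}\le TD_R(U_{d,r})\le r^{(1/4+\varepsilon)d^2}.$$
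*In particular, octahedra have teaching dimension $d^{(1/4+o(1))d^2}$.*

Theorem 2.1(a) confirms, for fat octagons, the quadratic upper bound that the formula of [10] predicts. Our proof does not use that formula. Some nondegeneracy is necessary: $\{0,x\}$ is an octagon for every $x\in\{0,1\}^d$, so the octagon $\{0\}$ needs at least $2^d-1$ examples. Part (b) says that beyond octagons no amount of fatness helps.

Section 2.1 collects common tools. Sections 2.2 and 2.3 prove the upper bounds, and Sections 2.4 and 2.5 prove the lower bounds.

### 2.1 Positive and negative examples

For a concept $P$ and any linear form $a$, put $c(a)=\max_{p\in P}a(p)$. The *violation vector* of $x\in\mathbb Z^d$ is
$$\nu(x)=\big(\max\{0,\,a(x)-c(a)\}\big)_{a\in A}.$$
It is a nonnegative integer vector, and it is zero exactly when $x\in P$. Call it *minimal* if it is coordinatewise minimal among the nonzero violation vectors. The next lemma is the usual description of teaching in an intersection-closed class; compare [11, 14].

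**Lemma 2.1** *(a) If concepts $Q_1,\dots,Q_N$ strictly contain $P$ and the sets $Q_i\setminus P$ are pairwise disjoint, then $\mathrm{ts}(P)\ge N$.*

*(b) $\mathrm{ts}(P)$ is at most $|A|$ plus the number of minimal violation vectors.*

*Proof.* (a) A teaching set must meet each $Q_i\setminus P$.

(b) For each $a\in A$, take a point of $P$ that maximizes $a$. For each minimal violation vector, take one point that has it. A concept $Q$ consistent with these examples has constants at least $c(a)$, so it contains $P$. Suppose $x\in Q\setminus P$. Some chosen negative example $y$ has $\nu(y)\le\nu(x)$. Then $a(y)\le\max\{c(a),a(x)\}$ for all $a\in A$, so $y\in Q$, a contradiction. ∎

We obtain fat concepts from the following observation.

**Lemma 2.2** *Suppose that all forms in a finite system $a(x)\le c_a$ are negative at some real point $x^0$. Then the solution set contains lattice cubes of every radius.*

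*Proof.* At $Nx^0$, the slack of every inequality tends to infinity with $N$. ∎

### 2.2 Fat octagons

*Proof of Theorem 2.1(a).* Enlarging the class cannot decrease $\mathrm{ts}$, so let $A$ consist of all $2d^2$ octagonal forms. Translate $P$ so that it contains $\{-1,0,1\}^d$. Then $c(a)\ge1$ for all $a\in A$. By Lemma 2.1(b), it suffices to show that there are at most $2d^2$ minimal violation vectors. We use the subadditivity of $c$ throughout.

A *literal* is a form $\pm x_i$. Call a two-variable form $a\in A$ *basic* if $c(a)<c(b)+c(b')$ whenever $a=b+b'$ with $b,b'\in A$. This is a version of the familiar irredundancy condition for octagons [2]. Let $E$ be the set of lattice points satisfying $a(x)\le c(a)$ for all basic $a$. We first note:

$(*)$ For every two-variable form $u+v$, either $u+v\le c(u+v)$ holds on $E$, or $c(u+v)=c(u)+c(v)$.

Use induction on $c(u+v)$. If $u+v$ is not basic and the second alternative fails, then $c(u+v)=c(u-w)+c(w+v)$ for a literal $w$ on a third variable. Both summands are smaller than $c(u+v)$. If $c(u-w)=c(u)+c(-w)$, then $c(u+v)\ge c(u)+c(v)$, which was excluded. The same argument applies to $w+v$. So the constraints for $u-w$ and $w+v$ hold on $E$, and so does their sum.

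**Step 1: for each basic form $a=u+v$, some lattice point $y$ violates only $a$, and by exactly one.**

Since $c(a)+1\le c(u)+c(v)$, there are integers $0\le\xi\le c(u)$ and $0\le\eta\le c(v)$ with $\xi+\eta=c(a)+1$. Set $u(y)=\xi$ and $v(y)=\eta$. We have
$$\xi-\eta<2c(u)-c(u+v)\le c(u-v),$$
and symmetrically $\eta-\xi<c(v-u)$. So all constraints on these two variables hold, except that of $a$.

For a literal $w$ on any other variable, put
$$h(w)=\min\{c(u+w)-\xi,\ c(v+w)-\eta\}.$$
We have $c(u+w)+c(u-w)\ge2\xi$ and $c(v+w)+c(v-w)\ge2\eta$. Since $a$ is basic, also $c(u\pm w)+c(v\mp w)\ge\xi+\eta$. Hence $h(w)+h(-w)\ge0$. Let $w(y)$ be the point of $[-h(-w),h(w)]$ nearest to zero. This defines $y$, and the constraints for $u+w$ and $v+w$ hold.

A remaining constraint can fail only if it contains a literal $w$ on one of the other variables with $w(y)>0$. In that case $w(y)=-h(-w)$, say $w(y)=\xi-c(u-w)$. Then $w(y)\le c(u)-c(u-w)\le c(w)$. For a literal $w'\notin\{u,v,w,-w\}$, we already know that $\xi+w'(y)\le c(u+w')$; for $w'=-u$ this reads $0\le0$. Therefore
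$$w(y)+w'(y)\le c(u+w')-c(u-w)\le c(w+w').$$
This completes Step 1. A minimal violation vector that is positive at a basic form must thus be the corresponding unit vector. There are at most $2d(d-1)$ of these.

**Step 2: the points of $E\setminus P$ contribute at most $2d$ minimal vectors.**

Like any set defined by two-variable inequalities, $E$ is closed under the coordinatewise median of three points. It is also closed under the map $y\mapsto y'$ that moves each nonzero coordinate one step towards zero. Indeed, if a two-variable form increases under this map, then neither of its literals is positive at $y$, so its value at $y'$ is at most zero.

For each literal $u$ such that $E_u=\{x\in E:u(x)>c(u)\}$ is nonempty, choose $y^u\in E_u$ of least $\ell_1$-norm. For $x\in E_u$, the median of $0,x,y^u$ lies in $E_u$, so by minimality it equals $y^u$. Thus $y^u$ lies coordinatewise between $0$ and $x$.

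Now let $x\in E\setminus P$. By $(*)$, $x$ lies in some $E_u$. Choose such a $u$ with $\|y^u\|_1$ least, and put $y=y^u$. If $y'$ belonged to some $E_w$, then so would $x$, and $\|y^w\|_1\le\|y'\|_1<\|y\|_1$, contrary to the choice of $u$. Hence $w(y)\le c(w)+1$ for every literal $w$.

If $y$ violates a two-variable form $w+w'$, then $(*)$ gives $w(y)+w'(y)\ge c(w)+c(w')+1$. So both literals are positive at $y$. Every form violated by $y$ is therefore a sum of literals that are positive at $y$, and is at least as large at $x$. This gives $0\ne\nu(y^u)\le\nu(x)$. There are only $2d$ literals $u$, which completes the proof. ∎

### 2.3 An upper bound for every template

A *circuit* of a set $B$ of forms is a primitive integer vector in the kernel of $B$ whose support is minimal among the nonzero kernel vectors. For $0\le k<d$, let $\gamma_k$ be the largest $\ell_\infty$-norm of a circuit of a set $B\subseteq A$ of rank at most $k$. Thus $\gamma_0=1$.

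**Theorem 2.3** *If a template $A$ has $m$ forms, each of $\ell_1$-norm at most $L$, then*
$$TD(A)\le m+d\,(5mdL)^d\prod_{k=0}^{d-1}\gamma_k.$$

For $A=-A$ and $P=\{0\}$, the minimal violation vectors correspond to the Graver basis [6] of the lattice $A\mathbb Z^d$. Counting these by the usual bound on their entries gives the factor $\gamma_{d-1}^d$. The product above halves the exponent for the families in Theorem 2.2. We use the rounding argument of Cook, Gerards, Schrijver and Tardos [4], once for each rank.

**Lemma 2.3** *Let $B\subseteq A$ have rank at most $k<d$, and let $p\in\mathbb Z^d$ and $q\in\mathbb R^d$. There is $y\in\mathbb Z^d$ such that $\|y-q\|_\infty\le d\gamma_k$ and, for every $b\in B$, the value $b(y)$ lies between $b(p)$ and $b(q)$.*

*Proof.* Consider the vectors at which each form of $B$, and each coordinate, either vanishes or has the same sign as at $q-p$. They form a pointed rational cone. The primitive generator $g$ of an extreme ray is determined up to scale by the forms and coordinates that vanish at it. It is therefore a circuit of $\{b\in B:b(g)=0\}$. By Carathéodory's theorem, $q-p=\sum_j\mu_jg_j$ with $\mu_j\ge0$ and at most $d$ such generators. Take $y=p+\sum_j\lfloor\mu_j\rfloor g_j$. ∎

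*Proof of Theorem 2.3.* Fix a concept $P$ and a point $x$ with $\nu(x)$ minimal. For $0\le k<d$, put
$$\theta_k=2dL\gamma_k,\qquad B_k=\{a\in A:|a(x)-c(a)|\le\theta_k\}.$$

*Claim: if $B_k$ has rank at most $k$, then it contains every form violated by $x$.*

Suppose instead that $a^*(x)-c(a^*)>\theta_k$ for some $a^*\in A$. Let $p\in P$ be nearest to $x$ in the $\ell_\infty$-norm. Then $\|x-p\|_\infty>\theta_k/L=2d\gamma_k$. Apply Lemma 2.3 to $B_k$, $p$ and $q=(p+x)/2$. The resulting point $y$ is strictly nearer to $x$ than $p$ is, so $y\notin P$.

For $a\in B_k$ we have $a(y)\le\max\{c(a),a(x)\}$. For $a\notin B_k$ we have
$$a(y)-c(a)\le\tfrac12\big(a(x)-c(a)\big)+\tfrac12\theta_k.$$
The right side is negative if $x$ satisfies the constraint, and less than $a(x)-c(a)$ if $x$ violates it. Hence $0\ne\nu(y)\le\nu(x)$, with strict inequality at $a^*$. This contradicts minimality and proves the claim.

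Now choose independent forms $a_0,a_1,\dots$ with $a_k\in B_k$, stopping once their span contains every form violated by $x$. Suppose we have chosen $k$ forms and have not stopped. Then $k<d$, and by the claim $B_k$ is not contained in their span. So $a_k$ can be chosen.

Record the pairs $(a_k,\,a_k(x)-c(a_k))$. The record determines $\nu(x)$, because it fixes the value of every form in the span and no other form is violated. It has between $1$ and $d$ entries, and entry $k$ has at most $m(2\theta_k+1)\le5mdL\gamma_k$ possible values. Lemma 2.1(b) finishes the proof. ∎

*Proof of the upper bounds in Theorems 2.1(b) and 2.2.* Suppose all forms have Euclidean norm at most $H$. Cramer's rule and Hadamard's inequality give $\gamma_k\le H^k$. For a fixed language, $H$ and $L$ are constant and $m$ is polynomial in $d$, so $TD(\Gamma_d)\le2^{O(d^2)}$. For $U_{d,r}$ we have $m\le3^d$, $L=r$ and $H=\sqrt r$. So $TD(U_{d,r})\le2^{O(d^2)}r^{d^2/4}$, with an absolute implied constant.

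For $T_{d,M}$ it suffices to show $\gamma_k\le M^k$. Let $g$ be a circuit, with support $S$, of a set $B$ of rank at most $k$. Join two indices of $S$ when a form of $B$ involves both. This graph is connected, since the restriction of $g$ to a component is again in the kernel. The forms of a spanning tree are independent, so $|S|-1\le k$, and they determine $g$ up to scale. Deleting any one of their $|S|$ columns leaves a matrix that is triangular after reordering. By Cramer's rule, $\|g\|_\infty\le M^{|S|-1}\le M^k$. ∎

### 2.4 The lower bound beyond octagons

We build a polyhedron in the halfspace $t\ge0$ and let the target be its part with $t\ge1$. Between the layers $t=0$ and $t=1$, certain variables jump by an exponential amount. Because of this jump, template inequalities can isolate small pieces of the layer $t=0$ without cutting the target. We first show that every non-octagonal language can produce the jump without using equations, which would destroy fatness.

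**Definition 2.3** *A rational homogeneous inequality $\ell(x)\le0$ is expressible in $\Gamma$ if there is a finite system of inequalities $a(x,w)\le0$, with forms from $\Gamma$ and auxiliary variables $w$, such that:*

1. *every real solution satisfies $\ell(x)\le0$;*
2. *every real $x$ with $\ell(x)<0$ extends to a solution in which all inequalities are strict.*

*We call the system a gadget for the inequality.*

This is a variant of primitive positive definability in constraint satisfaction. Let $\Lambda$ be the set of nonzero rationals $\lambda$ for which both $y\le\lambda x$ and $y\ge\lambda x$ are expressible.

**Lemma 2.4** *Let $\alpha=(\alpha_1,\dots,\alpha_r)\in\Gamma$ be a non-octagonal pattern. Then $\Lambda$ is a multiplicative group that contains $-\alpha_i/\alpha_j$ for all $i\ne j$ and has arbitrarily large elements.*

*Proof.* Expressibility is preserved by positive scaling and, since $\Gamma=-\Gamma$, by reversing the inequality. Suppose $\ell+w\le0$ and $\ell'-w\le0$ are expressible, where $w$ occurs in neither $\ell$ nor $\ell'$. Then $\ell+\ell'\le0$ is expressible: combine the two gadgets, make $w$ auxiliary, and for condition 2 choose $\ell'<w<-\ell$.

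Applied with $\pm w\le0$, this rule deletes terms. So $\alpha_ix+\alpha_jy\le0$ is expressible and $-\alpha_i/\alpha_j\in\Lambda$. The rule also shows that $\Lambda$ is closed under products. Scaling shows that it is closed under inverses.

It remains to find an element other than $\pm1$. This is immediate unless all $|\alpha_i|$ are equal. In that case the entries are $\pm1$ and $r\ge3$, so two entries agree. Hence $y+w+\epsilon x\le0$ is expressible for some $\epsilon=\pm1$. Since $1\in\Lambda$, so is $y-w\le0$. Eliminating $w$ gives $2y+\epsilon x\le0$, so $-\epsilon/2\in\Lambda$. ∎

*Proof of the lower bound in Theorem 2.1(b).* Fix a non-octagonal pattern $\alpha\in\Gamma$ with $\alpha_2>0$. Fix $\lambda\in\Lambda$ with $\lambda\ge\|\alpha\|_1\ge3$, and put $\mu=-\alpha_2/\alpha_1\in\Lambda$.

Fix gadgets for $y\le u$ and $u\le\lambda y$. They have strict solutions with $(y,u)=(0,1)$ and $(y,u)=(0,-1)$, respectively, and these can be taken rational. So for some positive integer $D$ they have integer solutions with $(y,u)=(0,D)$ and $(y,u)=(0,-D)$.

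**The polyhedron.** For $n\ge1$, put $W=D\lfloor\lambda^n/D\rfloor$ and consider
$$
\begin{gathered}
t\ge0,\qquad \lambda^nt\le y\le\lambda^{n+1}t,\qquad \lambda^2y\le z/\mu\le\lambda^3y,\\
t\le s_j\le\lambda t\quad(3\le j\le r),\qquad y\le u_i\le\lambda y+W\quad(1\le i\le n).
\end{gathered}\tag{1}
$$
Replace each two-variable inequality by a gadget with its own auxiliary variables. The two inequalities between $y$ and $t$ use chains of $n$ and $n+1$ gadgets of constant size. Every other inequality uses one gadget of constant size. For $u_i\le\lambda y+W$, substitute $u_i-W$ for $u$ in the gadget for $u\le\lambda y$.

The resulting system has $O(n)$ variables and inequalities. Take $n=\Omega(d)$ such that it has at most $d$ variables, and leave any other variables unconstrained. Let $C$ be its set of integer solutions.

Let $J=\{0,D,2D,\dots,W\}^n$. For each $v\in J$ there is $x^v\in C$ with $t=y=z=s_j=0$ and $u=v$. To obtain it, multiply the two integer gadget solutions above by $v_i/D$ and $(W-v_i)/D$, and set all remaining variables to zero.

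If $W$ is replaced by zero, then (1) has a strict real solution, and this extends to a strict solution of all the gadgets. By Lemma 2.2, $C\cap\{t\ge1\}$ contains a lattice cube of radius $R$. Let $K$ be a box containing this cube and all the points $x^v$. Then
$$P=K\cap C\cap\{t\ge1\}$$
is an $R$-fat concept defined by $O(d)$ inequalities.

**The competing concepts.** The forms
$$\varphi_i=\alpha_1z+\alpha_2u_i+\sum_{j=3}^r\alpha_js_j$$
belong to $\Gamma_d$. For $v\in J$, put
$$Q_v=K\cap C\cap\{u_i\ge v_i\ \text{ and }\ \varphi_i\le\alpha_2v_i\ \text{ for all }i\}.$$

On $P$ we have $y\ge\lambda^n\ge W$ and $0\le s_j\le y$. Hence $v_i\le y\le u_i\le(\lambda+1)y$. Since $\alpha_1z=-\alpha_2z/\mu$, we also have
$$\varphi_i\le-\alpha_2\lambda^2y+\alpha_2(\lambda+1)y+\lambda y\le\alpha_2(-\lambda^2+2\lambda+1)y\le0\le\alpha_2v_i.$$
So $P\subseteq Q_v$. The inclusion is strict because $x^v\in Q_v$.

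A point of $Q_v\setminus P$ has $t=0$, and then (1) forces $y=z=s_j=0$. At such a point $\varphi_i=\alpha_2u_i$, so the inequalities defining $Q_v$ force $u=v$. The sets $Q_v\setminus P$ are therefore pairwise disjoint. By Lemma 2.1(a),
$$\mathrm{ts}(P)\ge|J|\ge(\lambda^n/D)^n=2^{\Omega(d^2)}.$$
None of the constants depends on $R$. ∎

All the competing concepts contain $P$. The bound therefore survives even if the learner is told that the target is $R$-fat and is given every positive example for free.

### 2.5 The leading constants

To match Theorem 2.3, almost every variable must both amplify its predecessors and vary over a large range itself. Geometric chains are a standard source of large Graver elements (see, e.g., [8]). Here we loosen the chain to obtain many of them.

*Proof of the lower bound in Theorem 2.2(a).* Let $P=\{0\}$. Consider the points with
$$x_1=1,\qquad x_{i+1}=Mx_i-e_i,\qquad e_i\in\mathbb Z,\quad 0\le e_i\le M^i/d\quad(1\le i<d).$$
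There are at least $d^{-d}M^{d(d-1)/2}$ of them. By induction, $x_{i+1}\ge M^i(1-i/d)>0$.

Let $Q_x$ be the concept in which every form $a\in T_{d,M}$ is confined between $0$ and $a(x)$. Its points satisfy $y_1\in\{0,1\}$ and $0\le y_{i+1}\le My_i$. So $y_1=0$ implies $y=0$. Since $Q_x$ is invariant under $y\mapsto x-y$, it equals $\{0,x\}$. Apply Lemma 2.1(a). ∎

For part (b), the amplification comes from a theorem of Alon and Vũ [1]: *the largest absolute value of an entry of the inverse of an invertible $n\times n$ matrix with entries $0,1$ is $n^{(1/2+o(1))n}$.*

*Proof of the lower bound in Theorem 2.2(b).* Put $n=\lfloor r/\log_2r\rfloor$ and $h=n+2$. Take $r$ large, so that $2\le n\le r-3$.

**One block.** Take a matrix attaining the Alon–Vũ bound. Permute its columns so that the large entry lies in the first row of the inverse. Negate some of its rows so that this row of the inverse is nonnegative. We obtain independent forms $f_1,\dots,f_n$ in $X_1,\dots,X_n$, with coefficients $0,\pm1$, such that
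$$X_1=\sum_{i=1}^n\rho_if_i(X),\qquad\rho_i\ge0,\qquad\rho:=\sum_i\rho_i\ge n^{(1/2-o(1))n}.$$
Add two variables and the forms $f_{n+1}=X_{n+1}-X_1$ and $f_{n+2}=X_{n+2}-X_1$. The $h$ forms are independent, and each involves at most $n$ variables. Call $X_1,X_{n+1},X_{n+2}$ the *outputs* of the block.

**The polyhedron.** Use five variables $t,s,p_0,p_0',p_0''$ and $b=\lfloor(d-5)/h\rfloor$ blocks $X^1,\dots,X^b$. Leave any other variables unconstrained. Write $p_j,p_j',p_j''$ for the outputs of $X^j$, in the order above, and put $\sigma_j=p_j+p_j'+p_j''$ for $j\ge0$. Let $C$ be the set of integer solutions of
$$
\begin{gathered}
0\le s\le t,\qquad t\le p_0,p_0',p_0''\le t+s,\\
p_j\le f_i(X^{j+1})\le p_j+p_j'+\rho^j/2\qquad(0\le j<b,\ 1\le i\le h).
\end{gathered}
$$
The lower inequalities give $p_{j+1}\ge\rho p_j\ge0$ and $p_{j+1}',p_{j+1}''\ge p_{j+1}$. So $p_j,p_j',p_j''\ge\rho^jt$. On $C\cap\{t\ge1\}$ it follows that
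$$f_i(X^{j+1})\ge\rho^j,\qquad f_i(X^{j+1})-\sigma_j\le-\rho^j/2.\tag{2}$$

Without the constant terms, the system has a strict real solution: take $t=1$, $s=1/2$, $p_0=p_0'=p_0''=5/4$, and solve $f_i(X^{j+1})=p_j+p_j'/2$ block by block. By Lemma 2.2, $C\cap\{t\ge1\}$ contains a lattice cube of radius $R$.

**The competing concepts.** Put $\delta=1/(10b)$. Let $S$ be the set of lattice points that vanish outside the blocks and satisfy
$$p_j\le f_i(X^{j+1})\le p_j+\delta\rho^j\qquad(0\le j<b,\ 1\le i\le h).\tag{3}$$
Induction gives $0\le p_j\le j\delta\rho^j$ and $0\le p_j',p_j''\le2j\delta\rho^j$ on $S$. Hence $S\subseteq C$ and $\sigma_j\le\rho^j/2$ on $S$. So on $S$ we have
$$f_i(X^{j+1})\le\rho^j,\qquad f_i(X^{j+1})-\sigma_j\ge-\rho^j/2.\tag{4}$$

Let $K$ be a box containing $S$ and the cube above, and put $P=K\cap C\cap\{t\ge1\}$. For $x\in S$, let $Q_x$ consist of the points of $K\cap C$ at which:

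- each form $f_i(X^{j+1})$ is at least its value at $x$;
- each form $f_i(X^{j+1})-\sigma_j$ is at most its value at $x$.

All forms used have unit coefficients and at most $n+3\le r$ variables. So $P$ and $Q_x$ are concepts of $U_{d,r}$, and $P$ is $R$-fat. By (2) and (4), $P\cup\{x\}\subseteq Q_x$.

A point of $Q_x\setminus P$ has $t=0$, hence $\sigma_0=0$. If it agrees with $x$ on $\sigma_j$, the two conditions force agreement on every $f_i(X^{j+1})$, and so on all of $X^{j+1}$. It therefore agrees with $x$ on every block. The sets $Q_x\setminus P$ are pairwise disjoint, and Lemma 2.1(a) gives $\mathrm{ts}(P)\ge|S|$.

**Counting.** Choose the blocks of a point of $S$ in order. While $\delta\rho^j/n<1$, choose $X^{j+1}=0$. For each later $j$, the real solutions $X^{j+1}$ of (3) contain a cube of side $\delta\rho^j/n\ge1$, and so at least $(\delta\rho^j/(2n))^h$ lattice points. Consequently
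$$|S|\ge\prod_{j=0}^{b-1}\Big(\frac{\delta\rho^j}{2n}\Big)^h\ge\rho^{hb(b-1)/2}(20d)^{-d}.$$
As $r\to\infty$, uniformly in $d\ge r$, we have $b\to\infty$, $hb=(1-o(1))d$ and $\log\rho\ge(1/2-o(1))h\log r$. Thus $\log|S|\ge(1/4-o(1))d^2\log r$. ∎

## 3 Future Work

The lower bound in Theorem 2.2(a) uses a one-point concept. For fat concepts of $T_{d,M}$ with fixed $M\ge2$, we have proved the order $2^{\Theta(d^2)}$ but not the leading constant. The constant for $U_{d,3}$ is also open, as is the classification of languages that are not closed under negation.

Our lower bounds apply when the examples must exclude every competing concept, as in synthesis from membership queries alone. They do not apply to the learner-aware model also proposed in [10]. A learner known to return the smallest consistent concept needs only the $|A|$ positive examples of Lemma 2.1. For every non-octagonal language, knowing the learner thus reduces the cost from $2^{\Theta(d^2)}$ to a polynomial. It would be useful to know which weaker guarantees about a synthesis engine already give this reduction.
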